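# Two-Stage Electricity Markets with Randomized Line Limits: Near-Efficient Equilibria When Lines Are Large Relative to Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategic bidding in the two-stage electricity market of Dahlin and Jain on an arbitrary DC network with $N$ buses. Costs are convex and private, each participant trades at most $\delta$ per stage, and the participants' sizes sum to $Q$. Every bus has free disposal and an emergency supply whose unit cost $\bar P$ bounds all valuations. After collecting bids, the operator randomly shifts the line limits within a safety margin and buys some surplus energy. Suppose that $Q\ge\delta/\varepsilon^2$ and that every line limit exceeds a constant times $\delta\varepsilon^{-2}\log^{3/2}(2+N\delta/(\varepsilon^2Q))$. We show that, under locational marginal pricing, truthful bidding is optimal up to $O(\varepsilon\bar P\delta)$ and every Nash, Bayes–Nash or coarse correlated equilibrium loses $O(\varepsilon\bar PQ)$ of expected welfare. This holds even if all lines are congested and every bus has a single generator. When $Q\ge N\delta$, a line limit independent of the size of the network suffices. Under the same assumptions we give a mechanism that is exactly truthful in expectation, is individually rational, has no expected deficit, and loses $O(\sqrt\varepsilon\,\bar PQ)$. A single-stage example shows that, with line limits $o(\delta/\varepsilon^2)$, no bid-independent tightening of the constraints achieves both the incentive bound and the welfare bound for truthful bidding under marginal pricing.

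## I. Introduction

In an organized electricity market, an independent system operator (ISO) collects bids, computes a dispatch that respects the transmission network, and settles it at locational marginal prices (LMPs). Uncertain renewable output has motivated two-stage designs, in which the day-ahead (DA) dispatch is optimized jointly with a real-time (RT) recourse plan [1], [2]. These designs are efficient when generators and load serving entities (LSEs) take prices as given.

Price taking is hard to justify on a grid. Energy at each bus in each scenario is a separate good, and it may have only one seller, however large the market is. Dahlin and Jain [1] prove that their two-stage market has an efficient Nash equilibrium under either of two conditions. The *congestion-free* condition asks that no line bind at the optimum, and cannot be checked without knowing the costs. The *monopoly-free* condition asks that no generator or LSE be alone on its side of the market at its bus. In the equilibrium they construct, everyone bids the optimal price. This leaves open what can be achieved on congested networks with local monopolies, with private costs, and in all equilibria.

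In this paper, we answer this question by changing how the market is cleared. Once the bids are in, the ISO adds small random loads at a sparse set of buses and moves the line limits by small, correlated random amounts. The true limits are never violated.

Our main result replaces the two conditions of [1] by a *capacity condition*, which involves only line ratings and participant sizes. Let $\delta$ be the size of the largest participant and $Q$ the total size, and suppose for simplicity that $Q\ge N\delta$. The condition asks that all but $\varepsilon^2Q/\delta-1$ buses be incident only to lines rated at least a constant times $\delta\varepsilon^{-2}\log^{3/2}(2/\varepsilon)$. We assume convex costs, risk neutrality, and free disposal and emergency supply at every bus, at a unit cost $\bar P$ that bounds valuations. Then the following hold.

1. With LMP payments, no participant gains more than $O(\varepsilon\bar P)$ per unit of its size by misreporting, whatever the others bid. Every equilibrium loses $O(\varepsilon\bar PQ)$ of welfare (Theorem 2).
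2. With different payments, truthful bidding is exactly dominant in expectation, no truthful participant loses money, and the ISO has no expected deficit. The welfare loss is $O(\sqrt\varepsilon\,\bar PQ)$, and $O(\varepsilon\bar PQ)$ if the optimal welfare is a constant fraction of $\bar PQ$ (Theorem 4).

The constants are absolute. They do not depend on the topology, the susceptances, the number of congested lines, or the number and distribution of renewable scenarios. Theorem 3 shows, in the single-stage market, that the scale $\delta/\varepsilon^2$ is necessary if a bid-independent tightening of the constraints is to make truthful bidding under LMPs both nearly optimal and nearly efficient.

The difficulty is to hide one participant's injection in noise that costs little. With one participant per bus, enough random load at every bus would cost more than the market is worth. Randomizing line limits is cheaper, but a single injection can move the flow on every line. Theorem 1 resolves this for every DC network, using random spanning forests.

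Our guarantees are additive and their constants are large, so they should be read as scaling results. As in [1], all bids are submitted before the first stage and may be contingent on the scenario. Unlike the linear bids in the game of [1], our bids must be able to express the true costs.

**Related work.** *Nash equilibria in electricity markets:* Conditions like those of [1] appear in [3]. Klemperer and Meyer [4] show that demand uncertainty narrows the set of supply function equilibria, and [6] develops this theory on radial networks. The question of how much transmission capacity produces competition was studied for two markets in [5]. Lin and Bitar [7] bound the price of anarchy for scalar bids when no producer is pivotal at its own bus, and [8] gives bounds that depend on the topology. Both consider strategic suppliers only.

*Large markets and noise:* The idea that noise in supply removes price impact is due to Swinkels [9]. It was combined with price of anarchy arguments in [10], [11], and the last step in our proof of Theorem 2 follows them. Those results fix the number of goods or deteriorate as it grows, whereas here goods can outnumber participants. Deliberate noise as a route to approximate truthfulness comes from differential privacy [12]. The closest such result is that of Hsu et al. [13] for separable convex programs, whose error grows linearly in the number of coupling constraints. Power flows are randomized for privacy in [14]. We borrow noise on dyadic intervals from [15], [16], and noise shaped by a matrix factorization from [17]. To our knowledge, the construction for general DC networks and its consequences for two-stage markets are new.

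*Truthful double auctions:* Vickrey–Clarke–Groves (VCG) payments make two-stage dispatch truthful [18], [19], but exact efficiency with voluntary participation can require a subsidy [20]. Truthful, deficit-free and asymptotically efficient auctions are known for one good [21], [22], for transportation networks [23], and for a fixed number of substitute goods [24]. These settings exclude loop flows and recourse. Covering the deficit with a transaction fee, as we do in Theorem 4, was studied by Tatur [25].

## II. Electricity Market Model

The network is connected, with $N$ buses and a set $\mathcal E$ of oriented lines. Line $e$ has susceptance $B_e>0$ and limit $f^{\max}_e\ge0$. For $p\in\mathbb R^N$ with $\mathbf 1^\top p=0$, let $Hp$ be the vector of DC line flows. This is the unique flow with net injections $p$ that has the form $B_e(\theta_i-\theta_j)$ on each line $e=(i,j)$. We write $\chi_i$ for the $i$th unit vector. Inequalities and absolute values of vectors are taken entrywise.

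The stages are $\ell=1$ (DA) and $\ell=2$ (RT). Renewable output $W$ takes finitely many values, has a commonly known distribution, and is observed between the stages. It may be deterministic, or arbitrarily correlated across buses.

Participant $k$ has net injections $x_k=(x_{1,k},x_{2,k})\in\mathbb R^N\times\mathbb R^N$, restricted to a public set $\mathcal X_k$. This set is a product of closed intervals containing $0$, and the two intervals for bus $i$ have length at most $\delta_{k,i}$. A participant may be present at several buses. Define
$$\delta_k=\sum_i\delta_{k,i}>0,\qquad \delta=\max_k\delta_k,\qquad Q=\sum_k\delta_k .$$
A function $c(x;w)$ on $\mathcal X_k$ is *admissible* if, for every scenario $w$, it is convex and continuous in $x$, with $c(0;w)=0$ and $c(x;w)\ge-\bar P\|x\|_1$. The last inequality says that no unit of energy is worth more than $\bar P$.

**Assumption 1.** Each participant is risk neutral and has a private admissible cost $c_k$.

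A generator of [1] with capacity $\delta_k$ per plant has as its cost the sum of its primary and ancillary costs. An LSE of [1] with demand $D_k$ buys $y_\ell\in[0,D_k]$ in stage $\ell$, so it injects $-y_\ell$. Its cost is that of the cheapest mix of demand response and blackouts covering $(D_k-w_k-y_1-y_2)_+$. After subtracting their values at zero trade, both costs are admissible if marginal blackout costs are at most $\bar P$.

**Assumption 2.** At each bus and in each stage, the ISO can dispose of energy at no cost and can cover a shortfall at cost $\bar P$ per unit.

The emergency supply is an addition to the model of [1], and acts as a price cap. Both assumptions are in force throughout.

Let $s_\ell\ge0$ be the emergency supply and $p_\ell$ the network injection added in stage $\ell$. The social planner's problem is
$$
\begin{aligned}
(\text{SPP})\quad\max\quad&-\mathbb E\Big[\sum_kc_k(x_k;W)+\bar P\,\mathbf 1^\top(s_1+s_2)\Big]\\
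\text{s.t.}\quad&\sum_kx_{\ell,k}+s_\ell\ge p_\ell,\quad \mathbf 1^\top p_\ell=0,\quad \ell=1,2,\\
&|Hp_1|\le f^{\max},\quad |H(p_1+p_2)|\le f^{\max},
\end{aligned}
$$
where $x_k\in\mathcal X_k$ and second stage variables may depend on $W$. We call the objective *welfare*; it measures the gains from trade. Its optimal value satisfies $0\le\mathrm{OPT}\le2\bar PQ$.

## III. Two-Stage Network Mechanism with Randomized Limits

**Definition 1.** A *perturbation* with parameters $\rho\in[0,1]$ and $\beta\ge0$ is a bounded random pair $\omega=(\zeta,Z)\in\mathbb R^N\times\mathbb R^{\mathcal E}$ with
$$\zeta\ge0,\qquad \mathbb E\,\mathbf 1^\top\zeta\le\beta,\qquad |Z|\le\tfrac\rho4 f^{\max}.$$

Let $\omega_1=(\zeta_1,Z_1)$ and $\omega_2=(\zeta_2,Z_2)$ be independent copies of $\omega$, independent of $W$ and of the bids. Write $\mathbb E_2$ for expectation over $(W,\omega_2)$. Given admissible bids $b=(b_k)$ and $\omega_1$, the randomized dynamic economic dispatch problem is
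$$(\text{RDED})\quad\max\quad-\mathbb E_2\Big[\sum_kb_k(x_k;W)+\bar P\,\mathbf 1^\top(s_1+s_2)\Big]$$
subject to $x_k\in\mathcal X_k$, $s_\ell\ge0$, and
$$\sum_kx_{\ell,k}+s_\ell\ge p_\ell+\zeta_\ell,\qquad \ell=1,2,\tag{1}$$
$$\mathbf 1^\top p_\ell=0,\qquad \Big|\sum_{\ell'\le\ell}(Hp_{\ell'}-Z_{\ell'})\Big|\le\big(1-\tfrac\rho2\big)f^{\max},\qquad\ell=1,2.\tag{2}$$
Second stage variables may depend on $(W,\omega_2)$. The mechanism is as follows.

1. Each participant submits an admissible bid $b_k$.
2. The ISO draws $\omega_1$ and solves (RDED). It announces DA prices $\lambda_1$ and an RT price schedule $\lambda_2(\cdot)$, which are the multipliers of (1).
3. Participant $k$ is dispatched to $x_{1,k}$ and receives $\lambda_1^\top x_{1,k}$.
4. The ISO observes $W$ and draws $\omega_2$. Participant $k$ is dispatched to $x_{2,k}$ and receives $\lambda_2^\top x_{2,k}$, both evaluated at $(W,\omega_2)$.

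Ties among optimal dispatches or prices are broken by any measurable rule.

To define the prices precisely, fix $\omega_1$ and put $\langle\lambda,h\rangle=\lambda_1^\top h_1+\mathbb E_2[\lambda_2^\top h_2]$. Let $V_b(h)$ be the value of (RDED) when integrable extra loads $h=(h_1,h_2(\cdot))$ are added to the right side of (1). The problem is feasible, since $p=0$ satisfies (2), and its optimum is attained by weak compactness. For $\lambda$ with entries in $[0,\bar P]$, define
$$\Pi(b_k,\lambda)=\max_{x_k}\big\{\langle\lambda,x_k\rangle-\mathbb E_2b_k(x_k;W)\big\},\qquad R(\lambda)=\max_{p\text{ satisfying (2)}}-\langle\lambda,p+\zeta\rangle,$$
and $\Psi_b(\lambda)=\sum_k\Pi(b_k,\lambda)+R(\lambda)$. Weak duality gives
$$V_b(h)\le\Psi_b(\lambda)-\langle\lambda,h\rangle.\tag{3}$$

By Assumption 2, the concave function $V_b$ is nonincreasing and $\bar P$-Lipschitz in the $L^1$ norm. It therefore has a supergradient $-\lambda$ at $0$ with $0\le\lambda\le\bar P$, and so $\min\Psi_b=V_b(0)$. The announced prices are any minimizer of $\Psi_b$. Equality in (3) implies that the dispatch $x_k$ attains $\Pi(b_k,\lambda)$, and that the ISO's net revenue is
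$$-\sum_k\langle\lambda,x_k\rangle-\bar P\langle\mathbf 1,s\rangle=R(\lambda).\tag{4}$$

**Lemma 1.** *For all bids, the dispatch satisfies the constraints of (SPP), and $\mathbb ER(\lambda)\ge-2\bar P\beta$. Moreover, $\mathbb EV_c(0)\ge(1-\rho)\mathrm{OPT}-2\bar P\beta$.*

*Proof.* Both $|Z_1|$ and $|Z_1+Z_2|$ are at most $\frac\rho2f^{\max}$. Hence (2) implies the true line limits, and any flows within $(1-\rho)f^{\max}$ satisfy (2). Since $\zeta\ge0$, (1) implies the true balance constraints. Taking $p=0$ gives $R(\lambda)\ge-\bar P\langle\mathbf 1,\zeta\rangle$.

Finally, multiply an optimal solution of (SPP) by $1-\rho$ and add $\zeta_\ell$ to $s_\ell$. The result is feasible for (RDED), and convexity with $c_k(0;w)=0$ gives the last bound. ∎

### A. Price Impact of a Participant

Let $a_i\in\mathbb R^N$ satisfy $\mathbf 1^\top a_i=1$, and put
$$\varphi_i=H(\chi_i-a_i),\qquad v_i=(a_i,\varphi_i).$$
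The change of variable $p_\ell'=p_\ell+t(\chi_i-a_i)$ in (1)–(2) shows that
$$\text{an extra load }t\chi_i\text{ in stage }\ell\text{ is equivalent to replacing }\omega_\ell\text{ by }\omega_\ell+tv_i.\tag{5}$$
We want this replacement to be hard to detect. Write $d_{\rm TV}(X,Y)=\sup_A|\Pr(X\in A)-\Pr(Y\in A)|$.

**Definition 2.** A perturbation is *$\kappa$-masking* if the vectors $a_i$ can be chosen so that $d_{\rm TV}(\omega,\omega+tv_i)\le\kappa|t|$ for every bus $i$ and every real $t$.

Measure a price change $\mu$, as seen by participant $k$, by
$$\|\mu\|_k=\sum_i\delta_{k,i}\big(|\mu_{1,i}|+\mathbb E_2|\mu_{2,i}|\big).$$
Each $\Pi(b_k,\cdot)$ is 1-Lipschitz in this seminorm.

**Lemma 2.** *Let the perturbation be $\kappa$-masking. If the bid profiles $b$ and $b'$ differ only in the bid of $k$, then their prices satisfy*
$$\mathbb E\|\lambda'-\lambda\|_k\le16\kappa\bar P\delta_k^2 .$$

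*Proof.* Fix $\omega_1$ and put $\Delta=\|\lambda'-\lambda\|_k$. Let $x$ attain $\Pi(b_k,\lambda')$ and let $x'$ attain $\Pi(b_k',\lambda)$. Since $\Psi_{b'}(\lambda')\le\Psi_{b'}(\lambda)$,
$$
\begin{aligned}
\Psi_b(\lambda')-\Psi_b(\lambda)&\le\Pi(b_k,\lambda')-\Pi(b_k,\lambda)+\Pi(b_k',\lambda)-\Pi(b_k',\lambda')\\
&\le\langle\lambda'-\lambda,x-x'\rangle\le\Delta .
\end{aligned}
$$
Take $h_{\ell,i}=2\delta_{k,i}\operatorname{sign}(\lambda'_{\ell,i}-\lambda_{\ell,i})$, with $\operatorname{sign}0=1$. Then $\langle\lambda'-\lambda,h\rangle=2\Delta$, and (3) at $\lambda'$ yields $V_b(h)\le V_b(0)-\langle\lambda,h\rangle-\Delta$. Thus
$$\Delta\le\mathcal D(h),\qquad\text{where }\mathcal D(h):=V_b(0)-\langle\lambda,h\rangle-V_b(h).$$
The function $\mathcal D$ is convex, and it is nonnegative by (3).

Put $t=4\delta_k$. Let $h^{\ell,i}$ be the load $t\operatorname{sign}(\lambda'_{\ell,i}-\lambda_{\ell,i})\chi_i$ in stage $\ell$ and zero in the other stage. Then $h$ is a convex combination of the $h^{\ell,i}$, with weights $\delta_{k,i}/(2\delta_k)$. Moreover,
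$$\mathcal D(h^{\ell,i})\le\mathcal D(h^{\ell,i})+\mathcal D(-h^{\ell,i})=2V_b(0)-V_b(h^{\ell,i})-V_b(-h^{\ell,i}).\tag{6}$$
It suffices to bound the expectation of the right side of (6) by $\kappa\bar Pt^2$.

For $\ell=1$, let $U(\omega_1)$ be the value of (RDED) under $b$ as a function of $\omega_1$. By (5), the right side of (6) equals
$$2U(\omega_\ell)-U(\omega_\ell+tv_i)-U(\omega_\ell-tv_i).\tag{7}$$

For $\ell=2$, freeze the first stage decisions at their optimum for $h=0$. This preserves $V_b(0)$ and can only lower $V_b(\pm h^{2,i})$. Given $\omega_1$ and $W$, let $U(\omega_2)$ be the value of the remaining problem. By (5), the right side of (6) is at most the $\mathbb E_2$-expectation of (7). The dependence of the sign on $(W,\omega_2)$ does not matter, because both signs occur in (7).

In both cases the function $U$ is independent of the draw $\omega_\ell$. Put $g(\omega)=U(\omega)-U(\omega+tv_i)$ where $U$ is finite, and $g=0$ elsewhere. By (5) and Assumption 2, $0\le g\le\bar Pt$. Expression (7) equals $g(\omega_\ell)-g(\omega_\ell-tv_i)$, so its expectation is at most
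$$\bar Pt\;d_{\rm TV}(\omega,\omega-tv_i)\le\kappa\bar Pt^2.\qquad∎$$

## IV. Masking Perturbations for DC Networks

We now construct an inexpensive masking perturbation. Random loads are placed on a set $J$ of *roots*. An injection at any other bus is routed to the roots, and the resulting flow is hidden in the line limits.

Consider the random walk that leaves each bus along an incident line $e$ with probability proportional to $B_e$. For a nonempty set $J$, let $G_{uv}$ be the probability that the walk started at $u$ visits $v$ strictly before its first visit to $J$. Time zero counts as a visit, so $G_{uv}=0$ if $u$ or $v$ lies in $J$.

**Lemma 3.** *For every set of buses $J_0$ and every real $n\ge2$, there is a nonempty $J\supseteq J_0$ with $|J|\le|J_0|+1+3N/n$ for which all row and column sums of $G$ are at most $n^2$.*

*Proof.* Start with $J_0$ and one fixed bus, and add each bus independently with probability $1/n$. The $r$th distinct bus on a walk precedes the first root only if none of the first $r$ distinct buses was sampled. Each row sum therefore has expectation at most $\sum_{r\ge1}(1-1/n)^r\le n$, and $\mathbb E\sum_{u,v}G_{uv}\le nN$.

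Now add every bus whose row sum or column sum exceeds $n^2$. The expected number added is at most $2N/n$. Their rows and columns become zero, and no entry of $G$ increases. Some outcome has size at most the expected size. ∎

Fix such a $J$. Hold all roots at phase angle zero and inject one unit at bus $i$. Let $a_i$ be the vector of amounts absorbed at the roots. It is a probability vector supported on $J$, and the resulting flow is $\varphi_i=H(\chi_i-a_i)$. This flow vanishes on lines with both ends in $J$. For $i\in J$ we have $a_i=\chi_i$ and $\varphi_i=0$.

Let $\mathcal F$ be a random spanning forest with exactly one root in each tree, chosen with probability proportional to $\prod_{e\in\mathcal F}B_e$. We use two classical results, applied to the network with $J$ contracted to one bus [27, Ch. 4].

- *Kirchhoff's theorem.* The flow $\varphi_i$ is the expectation of the unit flow along the path in $\mathcal F$ from $i$ to $J$.
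- *Wilson's theorem* [26]. The following procedure generates $\mathcal F$. Start with $J$ and take the buses in any order. From each, run an independent walk until it meets the current forest, and add its loop erasure.

**Lemma 4.** *Let $L=2+4\log_2n$. Then $\|\varphi_i\|_\infty\le1$ and $\|\varphi_i\|_2\le n$ for all $i$. Moreover, there are vectors $r_e$ and $y_i$ in a finite-dimensional Euclidean space with*
$$r_e^\top y_i=\varphi_i(e),\qquad\|y_i\|_2^2\le L,\qquad\|r_e\|_2^2\le2L .$$

*Proof.* Put $y_i=0$ for roots, and let $i\notin J$. By Wilson's theorem, a non-root $v$ lies on the forest path of $i$ with probability at most $G_{iv}$. That path therefore has expected length at most $n^2$. Kirchhoff's theorem gives $\|\varphi_i\|_\infty\le1$ and $\|\varphi_i\|_2^2\le\|\varphi_i\|_1\le n^2$.

Delete the roots from $\mathcal F$ and call the remaining components *branches*. Let $\mathcal T_i$ be the branch containing $i$. Run Wilson's procedure from $i$ first and from $u$ second. Then $u\in\mathcal T_i$ only if the second walk reaches a non-root on the path of $i$ before it reaches $J$. Hence
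$$\mathbb E|\mathcal T_i|\le\sum_u\sum_vG_{iv}G_{uv}\le n^4.$$
Put $d_i=1+\lceil\log_2|\mathcal T_i|\rceil$. Jensen's inequality gives $\mathbb Ed_i\le L$.

Number each branch in depth-first order, starting from its unique bus joined to a root in $\mathcal F$. For each $q=0,\dots,d_i-1$, cut $\mathcal T_i$ into consecutive *blocks* of length $2^q$, the last possibly shorter. Blocks at different levels are regarded as distinct. Bus $i$ lies in $d_i$ blocks, and every interval in $\mathcal T_i$ is a disjoint union of at most $2d_i$ blocks.

For $e\in\mathcal F$, the buses whose paths use $e$ form an interval in one branch. Their paths all cross $e$ in the same direction, which we record by a sign $o_{\mathcal F,e}$. Fix a partition $\mathcal I_{\mathcal F,e}$ of this interval into blocks as above, and let $\mathcal I_{\mathcal F,e}$ be empty if $e\notin\mathcal F$. Define vectors indexed by pairs of a forest and one of its blocks:
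$$y_i(\mathcal F,I)=\sqrt{\Pr(\mathcal F)}\;1\{i\in I\},\qquad r_e(\mathcal F,I)=\sqrt{\Pr(\mathcal F)}\;o_{\mathcal F,e}\,1\{I\in\mathcal I_{\mathcal F,e}\}.$$
Kirchhoff's theorem gives $r_e^\top y_i=\varphi_i(e)$, and $\|y_i\|_2^2=\mathbb Ed_i\le L$.

If both ends of $e$ are roots, then $r_e=0$. Otherwise fix a non-root end $u$. Whenever $e\in\mathcal F$, its interval lies in $\mathcal T_u$, so $\|r_e\|_2^2\le2\,\mathbb Ed_u\le2L$. ∎

**Theorem 1.** *Let $\eta>0$, $n\ge2$, $\rho\in(0,1]$ and $L=2+4\log_2n$. In any DC network, let $N_0$ be the number of buses incident to a line with limit below $16L^{3/2}\eta/\rho$. There is a $(3/\eta)$-masking perturbation with parameters $\rho$ and*
$$\beta=\eta\,(N_0+1+3N/n).$$

*Proof.* Apply Lemmas 3 and 4 with $J_0$ the set of these $N_0$ buses. Let $g$ be a standard Gaussian vector. Let $\xi_j$ for $j\in J$ and $\xi_e$ for $e\in\mathcal E$ have density $\cos^2(\pi u/2)$ on $[-1,1]$, with all variables independent. This density is the classical minimizer of Fisher information on an interval [28], and its information is $\pi^2$.

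Set $\sigma=\eta\sqrt L$, $\bar z=2L^{3/2}\eta$ and $\Gamma_e=\sigma r_e^\top g$. Let $[\,\cdot\,]$ denote clipping to $[-\bar z,\bar z]$. Define
$$\zeta_j=\eta(1+\xi_j)\quad(j\in J),\qquad Z_e=[\Gamma_e]+\bar z\xi_e\quad(e\text{ has an end outside }J),$$
with all other entries zero. Then $\zeta\ge0$ and $\mathbb E\mathbf 1^\top\zeta=\eta|J|\le\beta$. A line with an end outside $J$ has $f_e^{\max}\ge8\bar z/\rho$, so $|Z_e|\le2\bar z\le\rho f_e^{\max}/4$. Thus $(\zeta,Z)$ is a perturbation with the stated parameters.

For masking we use the following fact. Suppose $X$ has a continuously differentiable product density $\nu$ whose factors have Fisher information $I$. The scores of the factors are independent and centered, so Cauchy–Schwarz gives
$$d_{\rm TV}(X,X+z)\le\tfrac12\int|z^\top\nabla\nu|\le\tfrac12\sqrt I\,\|z\|_2.\tag{8}$$
By the triangle inequality and translation invariance, it suffices to treat $|t|\le\bar z/4$.

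First, $\|a_i\|_2\le1$, so (8) gives $d_{\rm TV}(\zeta,\zeta+ta_i)\le\pi|t|/(2\eta)$.

Second, let $Z'$ be defined like $Z$, with $g+ty_i/\sigma$ in place of $g$. This replaces $\Gamma_e$ by $\Gamma_e+t\varphi_i(e)$. By (8),
$$d_{\rm TV}(Z,Z')\le\frac{|t|\sqrt L}{2\sigma}=\frac{|t|}{2\eta}.$$

Third, $Z+t\varphi_i=Z'+z$, where
$$z_e=[\Gamma_e]+t\varphi_i(e)-[\Gamma_e+t\varphi_i(e)]$$
depends only on $g$. Clipping is nondecreasing and 1-Lipschitz, so $|z_e|\le|t\varphi_i(e)|$. Also, $z_e=0$ unless $|\Gamma_e|>3\bar z/4$. Since $\Gamma_e$ is a centered Gaussian with variance at most $2L^2\eta^2$, this event has probability at most $\exp(-9L/16)\le n^{-2}$. Hence $\mathbb E\|z\|_2^2\le t^2\|\varphi_i\|_2^2/n^2\le t^2$. Applying (8) to the variables $\xi_e$, conditionally on $g$, gives
$$d_{\rm TV}(Z',Z+t\varphi_i)\le\frac{\pi|t|}{2\bar z}.$$

Finally, $\zeta$ and $Z$ are independent, and $\bar z\ge29\eta$ because $L\ge6$. Adding the three bounds gives $d_{\rm TV}(\omega,\omega+tv_i)\le3|t|/\eta$. ∎

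The ISO need not enumerate forests. Any vectors with the properties in Lemma 4 will serve, and finding them is a semidefinite feasibility problem of order $N+|\mathcal E|$.

## V. Dynamic Economic Dispatch Game and Efficiency of Equilibria

In the mechanism of Section III, the expected payoff of participant $k$ is
$$u_k(b)=\mathbb E\big[\lambda_1^\top x_{1,k}+\lambda_2^\top x_{2,k}-c_k(x_k;W)\big].$$

**Definition 3.** A joint distribution of costs $c$ and bids $b$, independent of $(W,\omega_1,\omega_2)$, is *stable* if $\mathbb Eu_k(b)\ge\mathbb Eu_k(c_k,b_{-k})$ for all $k$.

Stability asks only that nobody gain by switching to truthful bidding. Every pure or mixed Nash equilibrium is stable. So is every coarse correlated equilibrium, every Bayes–Nash equilibrium (with possibly correlated costs), and truthful bidding itself. If there are finitely many possible costs and bids come from a finite menu containing them, a mixed Bayes–Nash equilibrium exists and is stable.

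**Example 1.** Without randomization, an equilibrium can lose all welfare. Take one bus with any number of LSEs and any number of generators with nonnegative costs. Let every generator ask $\bar P$ per unit and every LSE offer $0$, so that nothing is traded. A deviating generator can sell only at price $0$, and a deviating LSE can buy only at price $\bar P$. This familiar no-trade profile is a Nash equilibrium, even when both conditions of [1] hold.

**Definition 4.** *(Capacity Condition)* For $\varepsilon\in(0,1]$, put
$$n=\max\Big\{2,\frac{N\delta}{\varepsilon^2Q}\Big\},\qquad L=2+4\log_2n.$$
Call a line *weak* if $f_e^{\max}<16L^{3/2}\delta/\varepsilon^2$, and let $N_0$ be the number of buses incident to a weak line. The *$\varepsilon$-capacity condition* is
$$(N_0+1)\,\delta\le\varepsilon^2Q.$$

The condition holds if no line is weak and $Q\ge\delta/\varepsilon^2$, however congested the network is. It also holds for arbitrary line limits if $Q\ge(N+1)\delta/\varepsilon^2$. These two cases are counterparts of the congestion-free and monopoly-free conditions. If $Q\ge N\delta$, then $L=O(\log(2/\varepsilon))$.

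**Theorem 2.** *Under Assumptions 1–2 and the $\varepsilon$-capacity condition, there is a perturbation, depending only on the network, $\delta$, $Q$ and $\varepsilon$, with the following properties.*

*(i) For all bids, the dispatch always satisfies the true network constraints, and the ISO's expected deficit is at most $8\varepsilon\bar PQ$.*

*(ii) For all $b$ and $k$, we have $u_k(c_k,b_{-k})\ge\max\{0,\;u_k(b)-48\varepsilon\bar P\delta_k\}$.*

*(iii) Every stable distribution has expected welfare at least $\mathbb E\,\mathrm{OPT}-58\varepsilon\bar PQ$.*

*Proof.* Apply Theorem 1 with $\eta=\delta/\varepsilon$, $\rho=\varepsilon$, and $n$ as in Definition 4. Then $\kappa=3\varepsilon/\delta$ and $\beta\le\varepsilon Q+3\varepsilon Q$. Lemma 1 gives (i). Since $\mathrm{OPT}\le2\bar PQ$, it also gives
$$\mathbb EV_c(0)\ge\mathrm{OPT}-10\varepsilon\bar PQ.\tag{9}$$

Fix $c$ and $b$. Let $\lambda$ be the prices under $b$, and $\lambda'$ the prices under $(c_k,b_{-k})$. The dispatch of a truthful bidder maximizes its profit at the announced prices. By Lemma 2,
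$$u_k(c_k,b_{-k})=\mathbb E\Pi(c_k,\lambda')\ge\mathbb E\Pi(c_k,\lambda)-48\varepsilon\bar P\delta_k.\tag{10}$$
Since $\Pi\ge0$ and $\mathbb E\Pi(c_k,\lambda)\ge u_k(b)$, this proves (ii).

Sum (10) over $k$, add $\mathbb ER(\lambda)$, and apply (3) with $h=0$ and then (9):
$$\sum_ku_k(c_k,b_{-k})+\mathbb ER(\lambda)\ge\mathbb E\Psi_c(\lambda)-48\varepsilon\bar PQ\ge\mathrm{OPT}-58\varepsilon\bar PQ.$$
By (4), the welfare under $b$ equals $\sum_ku_k(b)+\mathbb ER(\lambda)$. Averaging over a stable distribution proves (iii). ∎

Inequality (10) also shows that, in a stable distribution, participant $k$ earns on average within $48\varepsilon\bar P\delta_k$ of its best price-taking profit at the announced prices. In this sense every equilibrium is an approximate sequential competitive equilibrium [1] of the randomized market.

### A. Necessity of Large Line Limits

Consider the single-stage market obtained by deleting stage 2. A *random tightening* is any rule that, independently of the bids, draws extra loads $\zeta\ge0$ and replaces each flow range $[-f_e^{\max},f_e^{\max}]$ by a closed subinterval containing $0$. The single-stage form of our mechanism is one such rule.

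Let $F=K\delta$ for an integer $K\ge16$. Take a star with $m\ge1$ leaves and all line limits equal to $F$. Each leaf has $2K$ generators and the hub has $2Km$ LSEs, all of size $\delta$. Thus $Q=4mF$.

**Theorem 3.** *For every random tightening of this single-stage market, settled at LMPs, there are admissible costs for which at least one of the following holds.*

*(a) Every bid profile loses at least $\frac14\sqrt{\delta/F}\,\bar PQ$ of expected welfare.*

*(b) At the truthful profile, some generator can gain at least $\frac1{72}\sqrt{\delta/F}\,\bar P\delta$ by deviating.*

*Proof.* Let every LSE value energy at $\bar P$ per unit. Let $\bar f_j\in[0,F]$ be the drawn export limit of leaf $j$. Then $Y_j=\zeta_j+\bar f_j$ is the most that the leaf can absorb without disposal. Put $\eta=\sqrt{F\delta}$, so that $4\delta\le\eta\le F/4$.

Suppose first that $\mathbb E|Y_j-F|\ge\eta$ for every $j$. At each leaf, give $K$ generators zero cost and the others marginal cost $2\bar P$. Then $\mathrm{OPT}=m\bar PF$, while any dispatch has welfare at most $\bar P\sum_j\min\{F-\zeta_j,\bar f_j\}$. The expected loss is at least
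$$\bar P\sum_j\mathbb E\max\{\zeta_j,F-\bar f_j\}\ge\bar P\sum_j\mathbb E|Y_j-F|\ge m\bar P\eta,$$
which is (a).

Otherwise, some leaf has $\Pr(|Y_j-F|<2\eta)\ge\frac12$ by Markov's inequality. Choose a grid of spacing $\delta/2$ that avoids the atoms of $Y_j$. At most $8\eta/\delta+2\le9\eta/\delta$ of its cells meet $(F-2\eta,F+2\eta)$. One of these, say $(X-\delta/2,X)$, contains $Y_j$ with probability at least $\delta/(18\eta)$. It satisfies $\delta\le X\le2F$.

At this leaf, give one generator $k$ zero cost. Give the others zero cost up to a combined output of $X-\delta$, and marginal cost $2\bar P$ beyond it. Costs at the other leaves are arbitrary. The hub price is $\bar P$, because demand at any lower price exceeds the import capacity. Hence leaf $j$ exports $\bar f_j$ whenever its price is below $\bar P$.

Under truthful bidding, the leaf price is $0$ if $Y_j<X$ and $\bar P$ if $Y_j>X$. Now let $k$ bid $\bar P/2$ per unit. If $Y_j>X$, it still earns $\bar P\delta$. If $X-\delta/2<Y_j<X$, it sells $Y_j-X+\delta\ge\delta/2$ at price $\bar P/2$. In all other cases it earns at least zero. Its expected gain is at least $(\bar P\delta/4)\cdot\delta/(18\eta)$, which is (b). ∎

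This network satisfies the capacity condition with $\varepsilon=\sqrt{\delta/F}$, so the lower bound has the same order as the bounds of Theorem 2, for every $m$.

## VI. A Dominant-Strategy Mechanism without Deficit

We now make truthfulness exact and remove the deficit. The mechanism applies VCG payments to the randomized dispatch, with a fee on traded volume and a threshold for opening the market.

Use the perturbation of Theorem 2, fix $\gamma\in(0,1]$, and set
$$\tau=56\varepsilon\bar P/\gamma,\qquad M_0=\gamma\bar PQ.$$
Given admissible bids, put $\tilde b_k(x;w)=b_k(x;w)+\tau\|x\|_1$ and $M(b)=\mathbb EV_{\tilde b}(0)$. Let $M_{-k}$ be the same expected value with $\tilde b_k$ replaced by the admissible bid $\bar P\|x\|_1$. That bid has $\Pi\equiv0$, so the replacement amounts to removing $k$. Since $V(0)=\min\Psi$ and $\Pi\ge0$, we have $M_{-k}\le M(b)$.

1. Each participant submits an admissible bid $b_k$.
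2. If $M(b)<M_0$, the market is closed, with no trade and no payments.
3. Otherwise the ISO dispatches as in Section III, using the bids $\tilde b$. Participant $k$ receives $b_k(x_k;W)+M(b)-\max\{M_{-k},M_0\}$.

**Theorem 4.** *Under Assumptions 1–2 and the $\varepsilon$-capacity condition, this mechanism has the following properties, where expectations are over $W$ and the perturbation only.*

*(i) Truthful bidding maximizes each participant's expected payoff, whatever the others bid. It gives a nonnegative payoff in every realization.*

*(ii) For all bids, the dispatch is feasible and the ISO has no expected deficit.*

*(iii) Under truthful bidding, the expected welfare loss is at most $(\gamma+122\varepsilon/\gamma)\bar PQ$. If $\mathrm{OPT}$ is at least this large, the loss is at most $122\varepsilon\bar PQ/\gamma$.*

*In particular, $\gamma=\sqrt\varepsilon$ gives a loss of at most $123\sqrt\varepsilon\,\bar PQ$ for all costs.*

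*Proof.* (i) Let $M^*=M(c_k,b_{-k})$, so that $M^*\ge M_{-k}$. In every realization, truthful bidding gives $k$ the payoff
$$\max\{M^*,M_0\}-\max\{M_{-k},M_0\}\ge0.$$
A bid that closes the market gives zero. A bid that opens it gives expected payoff
$$M(b)+\mathbb E[b_k(x_k;W)-c_k(x_k;W)]-\max\{M_{-k},M_0\}.$$
The first two terms are the objective defining $M^*$, evaluated at a feasible dispatch. Their sum is therefore at most $M^*$.

(ii) Feasibility follows from Lemma 1, and a closed market has no deficit. Suppose the market is open, and let $v=\sum_k\mathbb E\|x_k\|_1$ be the traded volume. Admissibility gives $M_0\le M(b)\le\bar Pv$, so $\tau v\ge56\varepsilon\bar PQ$.

Let $\lambda$ be the prices under $\tilde b$, and $\lambda^{-k}$ the prices after $k$ is removed as above. By (3) at $\lambda^{-k}$, and then by Lemma 2,
$$M(b)-M_{-k}\le\mathbb E\Pi(\tilde b_k,\lambda^{-k})\le\mathbb E\Pi(\tilde b_k,\lambda)+48\varepsilon\bar P\delta_k.$$
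By Lemma 1, $\sum_k\mathbb E\Pi(\tilde b_k,\lambda)=M(b)-\mathbb ER(\lambda)\le M(b)+8\varepsilon\bar PQ$. Hence
$$\sum_k\big(M(b)-\max\{M_{-k},M_0\}\big)\le M(b)+56\varepsilon\bar PQ.$$
The ISO's other outlays are the declared costs and the emergency supply. By the definition of $M(b)$, their expected total is $-M(b)-\tau v$. The total expected outlay is thus at most $56\varepsilon\bar PQ-\tau v\le0$.

(iii) The volume of any dispatch is at most $2Q$, so (9) gives
$$M(c)\ge\mathrm{OPT}-10\varepsilon\bar PQ-2\tau Q\ge\mathrm{OPT}-122\varepsilon\bar PQ/\gamma.$$
If the market opens, welfare is $M(c)+\tau v\ge M(c)$. If it closes, welfare is zero and $M(c)<M_0$, which forces $\mathrm{OPT}<(\gamma+122\varepsilon/\gamma)\bar PQ$. ∎

## VII. Conclusions

We have shown that a two-stage electricity market can be nearly efficient in every equilibrium without being congestion-free or monopoly-free. With convex costs and emergency supply at every bus, it suffices that the market and most of its lines be large relative to the largest participant, and that the ISO randomize its constraints slightly. The same randomization yields a nearly efficient mechanism that is truthful in expectation, individually rational, and free of expected deficit. Neither mechanism uses a prior on costs.

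Several questions remain. Theorem 3 concerns incentives and welfare together, so it leaves open whether equilibrium welfare alone can converge faster. We also do not know whether the logarithm in the capacity condition, or the square root in Theorem 4, is needed. Rebidding after the first stage, nonconvex unit commitment and AC power flow are left to future work.
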